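\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}

\title{Sharp penalty thresholds for the deep learning approach \\ to multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the method of Nakano and Saito for the multi-marginal Monge problem, in which the maps are neural networks and the marginal constraints are penalized by the maximum mean discrepancy. Their theorem gives convergence of the marginals for networks of unrestricted width. We prove that the transport cost and the maps converge as well, and we determine how fast the penalty weight $\lambda$ may grow when the width $n$ is finite. For ReLU networks with at least two hidden layers and the Mat\'ern kernel of order $\nu$ on $\R^d$, the method converges for all compactly supported marginals with an atomless source if and only if $\lambda=o(n^{2+4\nu/d})$. For the Gaussian kernel the critical order is $\log\lambda\asymp n^{2/d}\log n$. No regularity of the optimal map is assumed. With larger weights the method can lock: even for continuous densities, the penalty may tend to zero while the maps converge to a non-optimal limit.
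\end{abstract}

\section{Introduction}\label{sec:1}

The purpose of this paper is to determine when a neural network trained with a kernel penalty solves the multi-marginal Monge problem. For Borel probability measures $\mu_1,\ldots,\mu_N$ on $\R^d$, $N\ge2$, and a cost $c:\R^{Nd}\to[0,\infty)$, that problem is
\begin{equation}\label{eq:monge}
 M^*:=\inf_{T\in\mathcal T}M(T),\qquad M(T):=\int_{\R^d}c(T_1(x),\ldots,T_N(x))\,\mu_1(dx).
\end{equation}
Here $\mathcal T$ consists of the tuples of Borel maps with $T_1=\id$ whose pushforwards satisfy $T_i\sharp\mu_1=\mu_i$. The model case is the quadratic cost
\begin{equation}\label{eq:quad}
 c(x_1,\ldots,x_N)=\sum_{i<j}|x_i-x_j|^2
\end{equation}
of Gangbo and \'Swi\k{e}ch \cite{GS}.

Nakano and Saito \cite{NS}, building on \cite{Nak,SN}, proposed to minimize
\begin{equation}\label{eq:pen}
 M_\lambda(T):=M(T)+P_\lambda(T),\qquad
 P_\lambda(T):=\sum_{i=2}^N\lambda_i\,\gamma_K(T_i\sharp\mu_1,\mu_i)^2
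\end{equation}
over neural networks $T_2,\ldots,T_N$, where $\gamma_K$ is the maximum mean discrepancy (MMD) of a kernel $K$. Their main theorem \cite[Theorem 1]{NS} states that, for the cost \eqref{eq:quad}, $P_\lambda$ tends to zero along almost minimizers as the weights tend to infinity. They leave the convergence of the transport cost open. Moreover, their theorem minimizes over networks of all widths at once, while their algorithm works with a given width.

For $N=2$ and minimization over all Borel maps, the convergence of the cost is proved in \cite{SN}. Joint limits of network size and penalty weight have been studied for other schemes. Eckstein and Kupper \cite{EK} treat a penalized dual problem, and Gonz\'alez-Sanz et al.\ \cite{GLBL} prove consistency of a Wasserstein penalty when the optimal map is smooth. If the cost is ignored, ReLU networks of width $n$ can generate any target from an absolutely continuous source with squared MMD $O(n^{-2})$, as shown by Yang, Li and Wang \cite{YLW}; see \cite{BHKMS} for bounds based on the regularity of a transport map. Han and Zhu \cite{HZ} bound the error of multi-marginal maps by the errors in the cost and the marginals, for compact supports and a bounded source density. We know of no earlier result that identifies the weights for which \eqref{eq:pen} converges at finite width.

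Our results are the following, where $n$ denotes the width of a ReLU network with a fixed number $L\ge2$ of hidden layers.
\begin{enumerate}
\item[(i)] Under the hypotheses of \cite{NS}, the cost converges to $M^*$ and the maps converge in $L^2(\mu_1)$ to the optimal map. The convergence of the cost extends to all continuous costs of quadratic growth and all atomless sources (Theorem~\ref{thm:1}).
\item[(ii)] The same holds at width $n$ if $\lambda=o(n^{2+2/d})$. Under moment or support conditions, this range widens to $\lambda=o(n^{2+4\nu/d})$ for the Mat\'ern kernel of order $\nu$, and to $\log\lambda=o(n^{2/d}\log n)$ for the Gaussian kernel (Theorem~\ref{thm:1}).
\item[(iii)] None of these three orders can be increased. For Mat\'ern kernels the condition is exactly necessary and sufficient (Theorem~\ref{thm:2}). Above the Gaussian threshold, or a power of $\log n$ above the Mat\'ern threshold, there are continuous densities for which $P_\lambda\to0$ but the maps converge to the reflection $x\mapsto-x$, whatever the cost (Theorem~\ref{thm:3}).
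\end{enumerate}
We call the last phenomenon locking, as in the theory of finite elements \cite{BS}.

Part (i) is a compactness argument, and the main work is in (ii) and (iii). The optimal map is only known to be square integrable, so no rate is available for its approximation by networks. We therefore approximate the map on a coarse partition only, and spend the width on reproducing the law of the map on each cell. For the converse we construct marginals that a small non-optimal network couples exactly, and that no nearly optimal network of width $n$ couples accurately enough.

Section~\ref{sec:2} contains the estimates on the MMD. Section~\ref{sec:3} sets up the method and proves two properties of ReLU networks. Convergence is proved in Section~\ref{sec:4} and non-convergence in Section~\ref{sec:5}.

\section{Hilbert space embeddings of probability measures}\label{sec:2}

Let $K$ be a bounded, continuous, symmetric and positive definite kernel on $\R^d$, with reproducing kernel Hilbert space $\cH$. A finite signed measure $\rho$ is embedded as $\Phi\rho=\int K(\cdot,x)\rho(dx)\in\cH$, so that $\langle f,\Phi\rho\rangle_{\cH}=\int f\,d\rho$ for $f\in\cH$. The MMD is
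\[
 \gamma(\rho,\mu)=\gamma_K(\rho,\mu):=\|\Phi(\rho-\mu)\|_{\cH};
\]
see \cite{Sri}. Throughout, $x^{(1)},\ldots,x^{(d)}$ are the coordinates of $x\in\R^d$, $|E|$ is the Lebesgue measure of $E$, and $C$ is a positive constant that may change from line to line.

The \emph{Mat\'ern kernel of order} $\nu>0$ is a positive multiple of
\[
 \int_{\R^d}e^{\mathrm i\omega\cdot(x-y)}(1+|\omega|^2)^{-s}\,d\omega,\qquad s:=\nu+\frac d2 .
\]
Its space $\cH$ is the Sobolev space $H^s(\R^d)$, and $\nu=1/2$ gives $e^{-|x-y|}$. Note that $4s/d=2+4\nu/d$. The \emph{Gaussian kernel} is $e^{-\alpha|x-y|^2}$ with $\alpha>0$. For this kernel, expanding $e^{2\alpha x\cdot y}$ in multi-indices $\beta$ gives
\begin{equation}\label{eq:gauss}
 \gamma(\rho,\mu)^2=\sum_\beta\Big(\int\phi_\beta\,d(\rho-\mu)\Big)^2,\qquad
 \phi_\beta(x):=\sqrt{\frac{(2\alpha)^{|\beta|}}{\beta!}}\;x^\beta e^{-\alpha|x|^2}.
\end{equation}
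For both kernels $\gamma$ metrizes weak convergence of probability measures \cite{SBSM}.

We first approximate a measure by finitely many atoms. The tool is the Richter--Tchakaloff theorem \cite[Theorem 1.24]{Sch}: given a finite positive measure on a Borel set $E$ and $q$ integrable real functions, some nonnegative combination of at most $q$ Dirac masses in $E$ gives these functions the same integrals. Its use in kernel quadrature is established \cite{HOL,NSU}, and Step (iii) below follows an idea of \cite{HOL}. We give a proof because we need unbounded supports and exact second moments.

\begin{lem}\label{lem:quad}
Let $\mu$ be a probability measure with finite second moment, and assume one of the following.
\begin{enumerate}
\item[\rm(K1)] $K$ is Lipschitz continuous.
\item[\rm(K2)] $K$ is Mat\'ern of order $\nu$, and $\int|x|^p\,d\mu<\infty$ for some $p>\nu$.
\item[\rm(K3)] $K$ is Gaussian, and $\mu$ has compact support.
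\item[\rm(K4)] $K$ is Gaussian, and $\int e^{t|x|^2}d\mu<\infty$ for some $t>0$.
\end{enumerate}
Then for all large $m$ there is a probability measure $\mu^{(m)}$ with at most $m$ atoms and the same moments up to order two as $\mu$, such that $\gamma(\mu^{(m)},\mu)^2$ is at most
\[
 Cm^{-1-1/d},\qquad Cm^{-1-2\nu/d},\qquad \exp(-C^{-1}m^{1/d}\log m),\qquad \exp(-C^{-1}m^{1/d}),
\]
respectively. Here $C$ depends only on $K$ and $\mu$.
\end{lem}

\begin{proof}
Step (i). We treat (K1) and (K2) together, putting $\nu=1/2$, $s=(d+1)/2$ and $p=2$ in case (K1). Fix an integer $r\ge\max\{2,\nu\}$. For $\|f\|_{\cH}\le1$ and any cube $Q$ of side $h$,
\begin{equation}\label{eq:local}
 \inf_{\deg P\le r}\ \sup_Q|f-P|\le Ch^\nu .
\end{equation}
In case (K1) this follows from $|f(x)-f(y)|^2\le K(x,x)-2K(x,y)+K(y,y)\le C|x-y|$. In case (K2) the Cauchy--Schwarz inequality gives
\[
 \int_{|\omega|>1/h}|\hat f|\le Ch^{\nu},\qquad \int_{|\omega|\le1/h}|\omega|^{r+1}|\hat f|\le Ch^{\nu-r-1},
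\]
and we take for $P$ the Taylor polynomial, at a point of $Q$, of the low-frequency part of $f$.

Let $\rho$ be a positive measure of mass $w>0$ on a cube of side $h$, and let $k\in\mathbb N$. Divide the cube into $k^d$ congruent cubes $Q$, and write each nonzero $\rho|_Q$ as a sum of $\lceil k^d\rho(Q)/w\rceil$ equal measures. This gives at most $2k^d$ pieces $\rho_l$, each of mass at most $wk^{-d}$. Successively replace $\rho_l$ by a positive measure $\rho_l'$ with at most $C$ atoms in the same small cube, preserving the integrals of all polynomials of degree at most $r$ and of the function $\sum_{j<l}\Phi(\rho_j'-\rho_j)$. The last condition makes the vectors $\Phi(\rho_l'-\rho_l)$ orthogonal to the preceding partial sums. By \eqref{eq:local} each has norm at most $Cwk^{-d}(h/k)^\nu$. Hence $\rho'=\sum_l\rho'_l$ has at most $Ck^d$ atoms and
\begin{equation}\label{eq:cube}
 \|\Phi(\rho'-\rho)\|_{\cH}\le Cwh^\nu k^{-s}.
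\end{equation}

Step (ii). Let $E_0=[-1,1]^d$ and $E_j=2^jE_0\setminus2^{j-1}E_0$ for $j\ge1$, so that $\mu(E_j)\le C2^{-jp}$. Put $\eta=(p-\nu)/(2s)$. For each $j$ with $2^{\eta j}\le k$, apply Step (i) to $\mu|_{E_j}$ with $\lceil k2^{-\eta j}\rceil$ in place of $k$. This uses at most $Ck^d$ atoms in total, and by \eqref{eq:cube} the errors add up to at most
\[
 Ck^{-s}\sum_{j\ge0}2^{-j(p-\nu-\eta s)}\le Ck^{-s}.
\]
The rest of $\mu$ has mass at most $Ck^{-p/\eta}\le Ck^{-s}$. Replace it by at most $C$ atoms with the same moments up to order two. Since $K$ is bounded, this adds an error at most $Ck^{-s}$. Taking $k$ to be the integer part of a small multiple of $m^{1/d}$ settles (K1) and (K2).

Step (iii). Let $K$ be Gaussian. With $u=2\alpha|x|^2$ we have, for every $z\ge1$,
\[
 \theta_k(x)^2:=\sum_{|\beta|\ge k}\phi_\beta(x)^2=e^{-u}\sum_{j\ge k}\frac{u^j}{j!}\le z^{-k}e^{(z-1)u}.
\]
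Choose $\mu'$ with at most $Ck^d$ atoms that preserves the integrals of the polynomials of degree at most two, of $\phi_\beta$ for $|\beta|<k$, and of $\theta_k\ge0$. By \eqref{eq:gauss} and Minkowski's inequality, $\gamma(\mu',\mu)\le2\int\theta_k\,d\mu$. Take $z=k$ in case (K3), and a fixed $z>1$ close to $1$ in case (K4). Then choose $k$ as in Step (ii).
\end{proof}

Lower bounds on $\gamma$ will come from a smoothed $L^2$ distance. Fix an even Schwartz function $\psi\ge0$ with integral one, positive on $[-1,1]^d$, whose Fourier transform is supported in the unit ball. One may take a multiple of $\varphi^2$, where $\hat\varphi\ge0$ is smooth, even and supported near the origin. Put $\psi_k=k^d\psi(k\,\cdot)$ and
\[
 \Delta_k(\rho,\mu):=\|\psi_k*(\rho-\mu)\|_{L^2(\R^d)}.
\]

\begin{lem}\label{lem:four}
Let $\rho,\mu$ be probability measures and let $k\ge2$ be an integer.
\begin{enumerate}
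\item[\rm(a)] If $K$ is Mat\'ern, then $\Delta_k(\rho,\mu)\le Ck^s\gamma(\rho,\mu)$, where $C$ depends only on $K$.
\item[\rm(b)] If $K$ is Gaussian and $\mu$ is supported in $\{|x|\le R\}$, $R\ge1$, then $\gamma(\rho,\mu)\le k^{-C_0k}$ implies $\Delta_k(\rho,\mu)\le e^{-k}$, where $C_0$ depends only on $K$ and $R$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\hat\rho,\hat\mu$ for the characteristic functions. Plancherel's theorem gives $\Delta_k^2\le\int_{|\omega|\le k}|\hat\rho-\hat\mu|^2$, and (a) follows.

For (b), let $|\omega|\le k$ and expand $\exp(\mathrm i\omega\cdot x+\alpha|x|^2)=\sum_\beta f_\beta x^\beta$. Then
\[
 \sum_\beta|f_\beta|(4R)^{|\beta|}\le H:=\exp(4dRk+16d\alpha R^2).
\]
For $q\in\mathbb N$ put $P=\sum_{|\beta|\le2q}f_\beta x^\beta$, $U=(|x|/2R)^{2q}$ and $w=e^{-\alpha|x|^2}$. The remainder of the series is at most $4^{-q}H$ for $|x|\le2R$, and $|P|\le HU$ for $|x|>2R$. Hence
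\begin{equation}\label{eq:taylor}
 \big|1_{\{|x|\le2R\}}e^{\mathrm i\omega\cdot x}-Pw\big|\le H(4^{-q}+Uw)\quad\text{on }\R^d.
\end{equation}
By \eqref{eq:gauss}, $|\int x^\beta w\,d(\rho-\mu)|\le(Cq)^q\gamma$ for $|\beta|\le2q$, where $\gamma=\gamma(\rho,\mu)$. The absolute values of the coefficients of $P$ and $U$ sum to at most $H$ and $d^q$, respectively, and $\int Uw\,d\mu\le4^{-q}$. Integrating \eqref{eq:taylor} against $\rho$ and $\mu$ therefore gives
\[
 \Big|\int_{|x|\le2R}e^{\mathrm i\omega\cdot x}\rho(dx)-\hat\mu(\omega)\Big|\le4H\big(4^{-q}+(Cq)^q\gamma\big).
\]
The case $\omega=0$ bounds $\rho(|x|>2R)$ by the same quantity, so $|\hat\rho(\omega)-\hat\mu(\omega)|\le8H(4^{-q}+(Cq)^q\gamma)$. Take for $q$ a large fixed multiple of $k$, and then take $C_0$ large.
\end{proof}

\section{Algorithm and networks}\label{sec:3}

\subsection{Deep learning algorithm}\label{sec:3.1}

Fix $L\ge2$ and let $\sigma(t)=\max\{t,0\}$ act coordinatewise. We write $\cN_n$ for the set of maps
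\[
 G=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\R^d\to\R^d
\]
with affine $A_l$ and $n$ neurons in each hidden layer. There is no bound on the weights. The classes $\cN_n$ increase with $n$ and have at most $Cn^2$ parameters. A value can be passed unchanged through a layer by means of $t=\sigma(t)-\sigma(-t)$.

The algorithm of \cite{NS} is a stochastic gradient method for $M_\lambda$ over one such class. As in the analysis of \cite{NS}, we study almost minimizers of $M_\lambda$ and not the gradient iteration. Let $\varepsilon_n\to0$ be positive numbers, and let $\lambda^n=(\lambda_2^n,\ldots,\lambda_N^n)$ be positive weights with
\[
 \underline\lambda_n:=\min_i\lambda_i^n\to\infty,\qquad \overline\lambda_n:=\max_i\lambda_i^n.
\]
Given classes $\mathcal F_n$ of Borel maps, we call $(T^n)$ an \emph{almost minimizing sequence in} $(\mathcal F_n)$ if $T_1^n=\id$, $T_i^n\in\mathcal F_n$ for $i\ge2$, and
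\[
 M_{\lambda^n}(T^n)\le\inf\{M_{\lambda^n}(T):T_1=\id,\ T_2,\ldots,T_N\in\mathcal F_n\}+\varepsilon_n .
\]
In all that follows, $n$ may run through any infinite subset of $\mathbb N$.

\subsection{Two properties of ReLU networks}\label{sec:3.2}

Two hidden layers of width $n$ can produce of the order of $n^2$ arbitrary breakpoints in one variable; see \cite{DDFHP}, and \cite{YLW} for the application to discrete measures. We need a version that acts separately on the cells of a partition.

\begin{lem}\label{lem:step}
Suppose that $\mu_1$ has finite second moment and that every coordinate has an atomless law under $\mu_1$. Let $\mathcal Q$ be a finite partition of $\R^d$ into products of intervals. There is a constant $C_{\mathcal Q}$ such that, for any step functions $g_Q:\R\to\R^d$ with at most $m$ steps, the map
\[
 x\mapsto\sum_{Q\in\mathcal Q}1_Q(x)\,g_Q(x^{(1)})
\]
lies in the $L^2(\mu_1)$-closure of $\cN_n$ whenever $n\ge C_{\mathcal Q}\sqrt m$.
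\end{lem}

\begin{proof}
Networks can be placed in parallel, so it suffices to treat one scalar term $1_Q(x)g(x^{(1)})$ with two hidden layers. Up to an arbitrarily small error, we may replace $g$ by a continuous piecewise affine function with at most $k^2$ kinks, where $k=\lceil\sqrt{2m}\rceil$. Split $\R$ into $k$ intervals containing at most $k$ kinks each. On the $a$-th interval,
\[
 g(t)=\sigma(\ell_a(t))-\sigma(-\ell_a(t))+\sum_{b=1}^k\Big[\sigma\big(u_{ab}(t-t_{ab})\big)-\sigma\big(v_{ab}(t-t_{ab})\big)\Big]
\]
with $\ell_a$ affine and $u_{ab},v_{ab}\ge0$. Thus $g=\sum_{b=1}^{2k+2}\pm\sigma(h_b)$ on $\R$, where each $h_b$ is affine on each of the $k$ intervals. Interpolate the $h_b$ linearly across short neighborhoods of the $k-1$ endpoints. Again the error is arbitrarily small, and the $h_b$ become continuous with $2k-2$ common kinks.

Now all the functions $h_b(x^{(1)})$, and the $\ell^1$-distance $\operatorname{dist}_1(x,Q)$, are affine combinations of the same $2k+2d$ first-layer neurons. As $A\to\infty$, the second-layer neuron $\sigma(h_b(x^{(1)})-A\operatorname{dist}_1(x,Q))$ tends to $1_Q(x)\sigma(h_b(x^{(1)}))$ in $L^2(\mu_1)$, by dominated convergence and $\mu_1(\partial Q)=0$.
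\end{proof}

The next lemma shows that, on suitably placed inputs, a network reaches no more locations than a constant times its number of parameters. A \emph{box} is a product of nondegenerate compact intervals, and a \emph{$k$-cube} is a set $k^{-1}(z+[0,1]^d)$ with $z\in\Z^d$. Put $W=[-1,2]^d$. The proof is an elementary form of the classical fact that the rank of a valuation is bounded by the transcendence degree.

\begin{lem}\label{lem:boxes}
Let $n,k\in\mathbb N$, let $m$ be the number of parameters of $\cN_n$, and let $U_1,\ldots,U_q$ be disjoint boxes. One can choose $8m$ disjoint boxes in each $U_l$ with the following property. For every $G\in\cN_n$ there is a union $E$ of at most $2m+q$ $k$-cubes such that $G(B)\cap W\subset E$ for all but at most $2m$ of the $8mq$ chosen boxes $B$.
\end{lem}

\begin{proof}
Step (i). Let $\theta\in\R^m$ be the parameter vector, and let $\chi_l:[0,1]^d\to U_l$ be affine bijections. Replace $\sigma$ at each neuron by multiplication by $0$ or $1$. For each such choice and each $l$, list the following functions of $x$, computed at the input $\chi_l(x)$: all pre-activations, and all differences between an output coordinate and a number in $k^{-1}\Z\cap[-1,2]$. This gives a finite list $\mathcal A$ of functions
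\[
 \sum_{a=0}^dp_a(\theta)x^{(a)},\qquad x^{(0)}:=1,
\]
with polynomial coefficients $p_a$. Suppose that, for a given $\theta$, every member of $\mathcal A$ has constant sign (negative, zero or positive) on a set $X$. By induction on the layers, the true activation pattern is constant on $\chi_l(X)$. Consequently $G(\chi_l(X))$ either misses $W$ or lies in a single $k$-cube.

Step (ii). Let $\mathcal R$ be the finite set of rational functions $\pm p_b/p_a$, where $p_a\not\equiv0$ and $p_b$ are coefficients of the same member of $\mathcal A$. Any $m+1$ rational functions of $m$ variables satisfy a nonzero polynomial relation. Fix one relation for each ordered $(m+1)$-tuple from $\mathcal R$, and let $D$ bound their degrees. If $A\ge2$ is large enough, none of these polynomials vanishes at a point $(u_0,\ldots,u_m)$ with
\begin{equation}\label{eq:scales}
 0<u_0\le1/A,\qquad 0<u_{i+1}\le u_i^A\quad(0\le i<m).
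\end{equation}
Indeed, select the monomial with the least exponent of $u_m$, then of $u_{m-1}$, and so on. For any other monomial, let $i$ be the last index at which the exponents differ. Its ratio to the selected one is at most $u_i^{1-mD/A}\le A^{-1/2}$ when $A\ge2mD$. So the selected term dominates for large $A$.

Choose $t_1>0$ with $t_1^{1/2}<\min\{1/A,1/(2d)\}$, and put
\[
 t_{j+1}=t_j^{2(d+1)A},\qquad I_j=[t_{j+1}^{d+1},t_j^{1/2}],\qquad B_j=\prod_{a=1}^d[t_j^a,2t_j^a].
\]
The $B_j$ are disjoint boxes in $[0,1]^d$. Given $\theta$, call $j$ \emph{critical} if some member of $\mathcal R$ has nonzero denominator at $\theta$ and takes a value in $I_j$. If $u\in I_j$, $u'\in I_{j'}$ and $j'\ge j+2$, then $u'\le u^A$. By the choice of $A$ in \eqref{eq:scales}, at most $m$ even and $m$ odd indices are critical.

Step (iii). Let $j$ be non-critical. On $B_j\cup B_{j+1}$ we have $t_{j+1}^d/2\le x^{(a)}/x^{(b)}\le2t_j$ for $b<a$. Take a member of $\mathcal A$ and two of its coefficients $p_a,p_b$, $b<a$, that do not vanish at $\theta$. Either $|p_b/p_a|>t_j^{1/2}$, and then $|p_ax^{(a)}|\le2t_j^{1/2}|p_bx^{(b)}|$ throughout $B_j\cup B_{j+1}$; or $|p_b/p_a|<t_{j+1}^{d+1}$, and then $|p_bx^{(b)}|\le2t_{j+1}|p_ax^{(a)}|$ throughout. Both factors are less than $1/d$. Hence, unless all coefficients vanish, one fixed term exceeds the sum of the others in absolute value. So every member of $\mathcal A$ has constant sign on $B_j\cup B_{j+1}$.

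In $U_l$ choose the boxes $\chi_l(B_j)$ with $8m(l-1)<j\le8ml$. After the critical indices are deleted, these $q$ blocks of indices split into at most $2m+q$ runs of consecutive integers. Step (i) applies to the union of the $B_j$ in each run.
\end{proof}

\section{Convergence result}\label{sec:4}

We work under the following conditions.
\begin{enumerate}
\item[(B1)] Every $\mu_i$ has finite second moment, and $\mu_1$ has no atoms.
\item[(B2)] The cost $c$ is continuous, and $0\le c(x)\le C(1+|x|^2)$ on $\R^{Nd}$.
\item[(B3)] The kernel $K$ is as in Section~\ref{sec:2}, and $\gamma_K$ metrizes weak convergence.
\end{enumerate}
We call $c$ \emph{coercive} if $\sum_i|x_i|^2\le C(1+|x_1|^2+c(x_1,\ldots,x_N))$. An \emph{optimal plan} is a minimizer of $\int c\,d\pi$ among the probability measures $\pi$ with marginals $\mu_1,\ldots,\mu_N$.

\begin{rem}
In \cite{NS} the cost is \eqref{eq:quad}, the marginals have finite second moments and vanish on $(d-1)$-rectifiable sets, $K$ is Lipschitz and satisfies (B3), and the networks of all widths are dense in $L^2(\mu_1)$. Then (B1)--(B3) hold and $c$ is coercive. By \cite{GS}, the optimal plan is unique and is induced by some $T^*\in\mathcal T$.
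\end{rem}

\begin{thm}\label{thm:1}
Assume {\rm(B1)--(B3)} and one of the following.
\begin{enumerate}
\item[\rm(a)] Each $\mathcal F_n$ contains a dense subset of $L^2(\mu_1;\R^d)$.
\item[\rm(b)] $\mathcal F_n=\cN_n$, $K$ is Lipschitz, and $\overline\lambda_n=o(n^{2+2/d})$.
\item[\rm(c)] $\mathcal F_n=\cN_n$, $K$ is Mat\'ern of order $\nu$, the measures $\mu_2,\ldots,\mu_N$ have a finite moment of some order $p>\nu$, and $\overline\lambda_n=o(n^{2+4\nu/d})$.
\item[\rm(d)] $\mathcal F_n=\cN_n$, $K$ is Gaussian, $\mu_2,\ldots,\mu_N$ have compact support, and $\log\overline\lambda_n=o(n^{2/d}\log n)$.
\item[\rm(e)] $\mathcal F_n=\cN_n$, $K$ is Gaussian, $\int e^{t|x|^2}d\mu_i<\infty$ for some $t>0$ and all $i\ge2$, and $\log\overline\lambda_n=o(n^{2/d})$.
\end{enumerate}
Then every almost minimizing sequence in $(\mathcal F_n)$ satisfies
\begin{equation}\label{eq:conv}
 \lim_{n\to\infty}P_{\lambda^n}(T^n)=0,\qquad \lim_{n\to\infty}M(T^n)=M^*.
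\end{equation}
The plans $T^n\sharp\mu_1$ are tight, and all their weak limit points are optimal. If the optimal plan is unique and induced by $T^*\in\mathcal T$, then $T^n\to T^*$ in $\mu_1$-measure, and in $L^2(\mu_1)$ when $c$ is coercive.
\end{thm}

\begin{rem}
The first limit in \eqref{eq:conv}, in case (a), contains \cite[Theorem 1]{NS}. The second answers the question raised in the remark following that theorem. For ReLU networks with $L\ge2$, case (b) gives both limits and $L^2$ convergence at finite width, with no further assumption on the marginals or the kernel. The theorem also covers the cost $|x_1-x_2|^2+|x_2-x_3|^2$ used in the experiments of \cite{NS}.
\end{rem}

\begin{proof}[Proof of Theorem $\ref{thm:1}$]
By (B2), $M$ is continuous for convergence in $L^2(\mu_1)$. By (B3), so is $G\mapsto\gamma(G\sharp\mu_1,\mu_i)$.

Step (i). Let $S\in\mathcal T$, $i\ge2$ and $\delta>0$. We construct $G_n\in\mathcal F_n$, for large $n$, with
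\begin{equation}\label{eq:recovery}
 \|G_n-S_i\|_{L^2(\mu_1)}\le3\delta,\qquad \overline\lambda_n\gamma(G_n\sharp\mu_1,\mu_i)^2\to0 .
\end{equation}
In case (a) this follows from density and continuity. Consider the other cases.

If $X,X'$ are independent with law $\mu_1$, then $X\ne X'$ almost surely. By Fubini's theorem, $\mathbb P(w\cdot X=w\cdot X')=0$ for almost every unit vector $w$. So there is an orthonormal basis in which all coordinates of $X$ are atomless. We use this basis for the inputs, since $\cN_n$ is invariant under such a change.

Choose a finite partition $\mathcal Q$ into products of intervals and a map $\bar S=\sum_Qy_Q1_Q$ with $\|S_i-\bar S\|_{L^2(\mu_1)}\le\delta$. We ignore the cells of measure zero. Let $\rho_Q$ be the law of $S_i$ under $\mu_1(\cdot\,|\,Q)$. Since $\rho_Q\le\mu_i/\mu_1(Q)$, Lemma~\ref{lem:quad} applies to $\rho_Q$. Take $m=\lfloor n^2/C_{\mathcal Q}^2\rfloor$. The first coordinate is atomless under $\mu_1(\cdot\,|\,Q)$, so there is a step function $g_Q$ with at most $m$ steps such that $g_Q(x^{(1)})$ has law $\rho_Q^{(m)}$ under this measure. Put $F_n(x)=\sum_Q1_Q(x)g_Q(x^{(1)})$. The moments up to order two are preserved, whence
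\[
 \|F_n-\bar S\|_{L^2(\mu_1)}^2=\sum_Q\mu_1(Q)\int|y-y_Q|^2\rho_Q^{(m)}(dy)=\|S_i-\bar S\|_{L^2(\mu_1)}^2\le\delta^2 .
\]
Moreover,
\[
 \gamma(F_n\sharp\mu_1,\mu_i)\le\sum_Q\mu_1(Q)\,\gamma(\rho_Q^{(m)},\rho_Q).
\]
The partition does not depend on $n$. So Lemma~\ref{lem:quad} and the growth condition on $\overline\lambda_n$ give $\overline\lambda_n\gamma(F_n\sharp\mu_1,\mu_i)^2\to0$ in each of the cases (b)--(e). By Lemma~\ref{lem:step}, $F_n$ lies in the closure of $\cN_n$. Any $G_n\in\cN_n$ sufficiently close to $F_n$ satisfies \eqref{eq:recovery}.

Use these maps as competitors, let $\delta\to0$, and take the infimum over $S$. We obtain
\begin{equation}\label{eq:limsup}
 \limsup_{n\to\infty}\big(M(T^n)+P_{\lambda^n}(T^n)\big)\le M^* .
\end{equation}

Step (ii). Pratelli's theorem \cite[Theorem B]{Pra} states that, for two probability measures on Polish spaces, the first of them atomless, and a continuous nonnegative cost, the infimum over transport maps equals the minimum over couplings. Apply it to $\mu_1$ and the law of the last $N-1$ variables under an optimal plan. It shows that $M^*$ is the cost of an optimal plan. In particular $M^*<\infty$.

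By \eqref{eq:limsup}, $\underline\lambda_n\to\infty$ and (B3), the marginals of $T^n\sharp\mu_1$ converge weakly to $\mu_1,\ldots,\mu_N$. Hence these plans are tight, and their limit points have the prescribed marginals. Weak lower semicontinuity of $\pi\mapsto\int c\,d\pi$ gives $\liminf_nM(T^n)\ge M^*$. With \eqref{eq:limsup} this proves \eqref{eq:conv} and the optimality of the limit points.

Step (iii). Suppose that $T^*\sharp\mu_1$ is the only optimal plan, so that $T^n\sharp\mu_1$ converges weakly to it. Since $T_1^n=\id$, for every continuous $S:\R^d\to\R^{Nd}$ we have
\[
 \int\min\{1,|T^n-S|\}\,d\mu_1\to\int\min\{1,|T^*-S|\}\,d\mu_1 .
\]
The right-hand side can be made arbitrarily small, so $T^n\to T^*$ in measure. Then $c(T^n)\to c(T^*)$ in measure, and in $L^1(\mu_1)$ by \eqref{eq:conv} and Scheff\'e's lemma. If $c$ is coercive, the functions $|T^n|^2$ are therefore uniformly integrable, and $T^n\to T^*$ in $L^2(\mu_1)$.
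\end{proof}

\section{Non-convergence results}\label{sec:5}

In this section $\mathcal F_n=\cN_n$. The first result is the converse of Theorem~\ref{thm:1}(c).

\begin{thm}\label{thm:2}
Let $K$ be Mat\'ern of order $\nu$, and let $c$ be given by \eqref{eq:quad}.
\begin{enumerate}
\item[\rm(a)] If $\overline\lambda_n/n^{2+4\nu/d}$ does not tend to zero, there are atomless $\mu_1,\ldots,\mu_N$ on $[0,1]^d$ for which every almost minimizing sequence satisfies $\limsup_nM(T^n)>M^*$.
\item[\rm(b)] If $\overline\lambda_n/n^{2+4\nu/d}$ is unbounded, there are absolutely continuous $\mu_1,\ldots,\mu_N$ on $[0,1]^d$ for which every almost minimizing sequence satisfies $\limsup_nP_{\lambda^n}(T^n)=\infty$.
\end{enumerate}
\end{thm}

The sources in Theorem~\ref{thm:2} are very irregular. The second result shows that the method also fails for continuous densities, and it identifies the limit. Let $T^-=(\id,-\id,\ldots,-\id)$.

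\begin{thm}\label{thm:3}
There is a probability measure $\mu_1$ on $[0,1]^d$, with a continuous density taking values in $[1/2,3/2]$, for which the following holds. Let $\mu_2=\cdots=\mu_N=(-\id)\sharp\mu_1$, let $c$ satisfy {\rm(B2)}, and suppose that either
\[
 K\text{ is Gaussian and }\ \frac{\log\underline\lambda_n}{n^{2/d}\log n}\to\infty,
\]
or
\[
 K\text{ is Mat\'ern of order $\nu$ and }\ \frac{\underline\lambda_n}{n^{2+4\nu/d}(\log n)^{5+2\nu/d}}\to\infty.
\]
Then every almost minimizing sequence satisfies
\[
 T^n\to T^-\ \text{in $\mu_1$-measure},\qquad M(T^n)\to M(T^-),\qquad P_{\lambda^n}(T^n)\to0 .
\]
For the cost \eqref{eq:quad} we have $M(T^-)>M^*$, and if $N=2$ then $T^-$ maximizes $M$ over $\mathcal T$.
\end{thm}

\begin{rem}
The kernel $e^{-|x-y|}$ is Lipschitz, so Theorem~\ref{thm:2} with $\nu=1/2$ shows that Theorem~\ref{thm:1}(b) is sharp too. Theorem~\ref{thm:3} shows that the order in Theorem~\ref{thm:1}(d) is sharp. It also shows that, at finite width, the conclusion $P_{\lambda^n}(T^n)\to0$ of \cite{NS} does not imply convergence of the cost. We do not claim that the power of $\log n$ in the Mat\'ern case of Theorem~\ref{thm:3}, or the order in Theorem~\ref{thm:1}(e), is best possible.
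\end{rem}

\begin{proof}[Proof of Theorem $\ref{thm:2}$]
Step (i). Let $m\le Cn^2$ be the number of parameters of $\cN_n$, and let $c_0=\min_{[-1,1]^d}\psi\in(0,1)$. For $p\in(0,1]$ and $V\ge1$ put
\[
 k=k(n,p,V):=\big\lceil(6Vm/(c_0p))^{1/d}\big\rceil .
\]
We claim that there is $\kappa(p,V)>0$, depending otherwise only on $K$ and $L$, such that for all probability measures $\rho,\mu$ and every union $E$ of at most $3m$ $k$-cubes,
\begin{equation}\label{eq:detect}
 \rho(E)\ge p\ \text{ and }\ \sup_E\psi_k*\mu\le V
 \quad\Longrightarrow\quad \gamma(\rho,\mu)^2\ge\kappa(p,V)\,n^{-4s/d}.
\end{equation}
Indeed, $\int_E\psi_k(x-y)\,dx\ge c_0$ for $y\in E$, so
\[
 c_0p\le\int_E\psi_k*\rho\le V|E|+|E|^{1/2}\Delta_k(\rho,\mu).
\]
Since $V|E|\le c_0p/2\le1$, we get $\Delta_k(\rho,\mu)\ge c_0p/2$. Lemma~\ref{lem:four}(a) now gives \eqref{eq:detect}.

Step (ii). We construct the marginals for (a). There is $\delta>0$ such that $\overline\lambda_n\ge\delta n^{4s/d}$ for infinitely many $n$. Define $\eta>0$ by $N^2d\eta^2=1/128$, and put $V=\eta^{-d}+1$. Choose $h>0$ such that $1/h$ is an even integer and
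\begin{equation}\label{eq:h}
 Nh^2<\delta\,\kappa(1/8,V).
\end{equation}
Consider the cubes $h(z+[0,\eta]^d)$, $z\in\{0,\ldots,1/h-1\}^d$. Let $F_0$ and $F_1$ be the unions of those with $z^{(1)}$ even and odd, respectively. Both sets have volume $\eta^d/2$, and their distance is at least $3h/4$. Let $R(x)=x+r(x^{(1)})e_1$, where $r$ is continuous and piecewise affine, with $r(x^{(1)})=h$ on $F_0$ and $r(x^{(1)})=-h$ on $F_1$. Then $R$ exchanges $F_0$ and $F_1$, and $R\in\cN_n$ for large $n$.

We define generations of disjoint boxes, starting with the cubes of $F_0$. If generation $l-1$ has $q$ boxes, choose $n_l>n_{l-1}$ with $\overline\lambda_{n_l}\ge\delta n_l^{4s/d}$, so large that $\cN_{n_l}$ has $m\ge q$ parameters. Generation $l$ consists of the boxes given by Lemma~\ref{lem:boxes} for $n=n_l$ and $k=k(n_l,1/8,V)$. By compactness there is a probability measure $\beta$ that, for every $l$, is carried by generation $l$ and gives its boxes equal mass. It has no atoms. Put
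\[
 \mu_1=\tfrac12\beta+\tfrac12\mathrm{Unif}(F_1),\qquad
 \mu_2=\cdots=\mu_N=\mu:=R\sharp\mu_1=\tfrac12R\sharp\beta+\tfrac12\mathrm{Unif}(F_0).
\]
All marginals give mass $h^d$ to each of the initial cubes. Transporting within each cube shows that
\[
 M^*\le N^2d\eta^2h^2=h^2/128 .
\]

Step (iii). Let $n=n_l$, and let $G=T_i^n$ for an index $i$ with $\lambda_i^n=\overline\lambda_n$. Comparison with $(\id,R,\ldots,R)$ gives, for large $l$,
\begin{equation}\label{eq:compare}
 \delta n^{4s/d}\gamma(G\sharp\mu_1,\mu)^2\le(N-1)h^2+\varepsilon_n\le Nh^2 .
\end{equation}
Let $F\subset W$ be the $h/4$-neighborhood of $F_0$, and suppose that $\beta(G\in F)\ge1/2$. Take $E$ from Lemma~\ref{lem:boxes} and discard its cubes that miss $F$. The exceptional boxes have $\beta$-mass at most $1/4$, so $G\sharp\mu_1(E)\ge1/8$. For large $l$, the set $E$ is at distance at least $h/4$ from $F_1$, which carries $R\sharp\beta$. Since $\psi$ decays rapidly, $\psi_k*\mu\le\eta^{-d}+1=V$ on $E$ for large $l$. Then \eqref{eq:detect} and \eqref{eq:h} contradict \eqref{eq:compare}.

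Hence $\beta(G\in F)<1/2$ for all large $l$, and
\[
 M(T^{n_l})\ge\frac12\int|G(x)-x|^2\beta(dx)\ge\frac{h^2}{64}>M^* .
\]
This proves (a).

Step (iv). For (b), let $\mu_2=\cdots=\mu_N=\mu$ be uniform on $[0,1]^d$, so that $\psi_k*\mu\le1$. Put $p_l=2^{-l-2}$. Since $\gamma$ metrizes weak convergence, there is $\gamma_l>0$ such that $\rho(\R^d\setminus W)\ge p_l$ implies $\gamma(\rho,\mu)\ge\gamma_l$. Choose $n_1<n_2<\cdots$ with
\[
 \overline\lambda_{n_l}\min\{\gamma_l^2,\ \kappa(p_l,1)\,n_l^{-4s/d}\}\ge l .
\]
Apply Lemma~\ref{lem:boxes} to the single box $[0,1]^d$, with $n=n_l$ and $k=k(n_l,p_l,1)$. Let $\beta_l$ be the average of the uniform distributions on the resulting boxes, and put $\mu_1=\sum_{l\ge1}2^{-l}\beta_l$. For $G\in\cN_{n_l}$, the measure $G\sharp\mu_1$ gives mass at least $3p_l$ to $E\cup(\R^d\setminus W)$. So one of these two sets has mass at least $p_l$, and in either case $\overline\lambda_{n_l}\gamma(G\sharp\mu_1,\mu)^2\ge l$.
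\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:3}$]
We choose the density at random, and show that a network which nearly preserves it must be close to the identity.

Step (i). Let $I=[0,1]^d$ and $b(x)=\operatorname{sign}(x^{(1)}-1/2)1_I(x)$. Choose continuous functions $b_\ell$, supported in the interior of $I$, with $|b_\ell|\le1$, $\int b_\ell=0$ and $b_\ell\to b$ in $L^1$. At level $\ell\ge1$ write
\[
 k=2^\ell,\qquad J=k^d,\qquad Z_\ell=\{0,\ldots,k-1\}^d,\qquad a_\ell=\frac1{4\ell^2}.
\]
Let the $\xi_{\ell,z}$ be independent and uniform on $[-1,1]$, and let $\mu$ have the density
\[
 f(x)=1+\sum_{\ell\ge1}a_\ell\sum_{z\in Z_\ell}\xi_{\ell,z}\,b_\ell(2^\ell x-z),\qquad x\in I.
\]
Since $\sum a_\ell<1/2$, this is a continuous probability density with values in $[1/2,3/2]$.

Fix $\delta\in(0,1)$. Let $\mathcal G_n$ be the non-random set of those $G\in\cN_n$ with
\[
 |\{x\in I:|G(x)-x|>\delta\}|\ge\delta .
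\]
In Steps (i)--(iii), constants and the meaning of ``large $\ell$'' do not depend on $G$ or $n$. Choose $r\in\mathbb N$ such that the Schwartz function $g=\psi_r*b$ satisfies $\int bg>1-\delta/4$. Note that $\sum_{z\in\Z^d}|g(y-z)|\le1$ for all $y$. Define $v(G)\in\R^{Z_\ell}$ by
\[
 v_z(G)=J\int_I\big[g(kx-z)-g(kG(x)-z)\big]f(x)\,dx
 =J\int b(kx-z)\,\big(\psi_{rk}*(\mu-G\sharp\mu)\big)(x)\,dx .
\]
The Cauchy--Schwarz inequality on each $k$-cube gives
\begin{equation}\label{eq:v}
 |v(G)|\le\sqrt J\,\Delta_{rk}(G\sharp\mu,\mu).
\end{equation}

Step (ii). We show that there are $c_1>0$ and $\tau_0\in(0,1)$ such that, for large $\ell$ and each $G\in\mathcal G_n$,
\begin{equation}\label{eq:ball}
 \mathbb P\big(|v(G)|\le2a_\ell\tau\sqrt J\big)\le\tau^{c_1J},\qquad 0<\tau\le\tau_0 .
\end{equation}
Condition on all levels other than $\ell$, and put $\xi=(\xi_{\ell,z})_z$. Then $v(G)=v^0+a_\ell B\xi$, where $v^0$ is fixed and
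\[
 B_{zz'}=J\int_Ib_\ell(kx-z')\big[g(kx-z)-g(kG(x)-z)\big]dx .
\]
Each column of $B$ has $\ell^1$-norm at most $2$, so the Hilbert--Schmidt norm of $B$ is at most $2\sqrt J$. If $kx-z\in I$ and $|G(x)-x|>\delta$, then $|kG(x)-z|\ge k\delta-\sqrt d$, so $|g(kG(x)-z)|\le\delta/4$ for large $\ell$. Also $|g|\le1$, and $\int b_\ell g\ge1-\delta/4$ for large $\ell$. Therefore
\[
 \operatorname{tr}B\ge J(1-\delta/4)-J(1-\delta+\delta/4)=\delta J/2 .
\]
The singular values of $B$ thus sum to at least $\delta J/2$, and those below $\delta/4$ contribute at most $\delta J/4$. If $q$ is the number of the others, then $\delta J/4\le2\sqrt{qJ}$, that is, $q\ge\delta^2J/64$.

On the event in \eqref{eq:ball}, the projection of $\xi$ onto the corresponding $q$ right singular vectors lies in a fixed ball of radius $8\tau\sqrt J/\delta\le64\tau\delta^{-2}\sqrt q$. The density of $\xi$ is at most $3^J$ times the standard Gaussian density. A ball of radius $u\sqrt q$ in $\R^q$ has standard Gaussian measure at most $(2u)^q$, since the unit ball has volume at most $(2\pi e/q)^{q/2}$. So the probability is at most $3^J(128\tau\delta^{-2})^q$. This gives \eqref{eq:ball} with $c_1=\delta^2/128$ and $\tau_0$ small.

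Step (iii). We make the bound uniform in $G$, by Dudley's sampling argument \cite{Dud}. The growth function bound of Bartlett et al.\ \cite[main upper bound]{BHLM}, applied with one extra input, gives the following. For any $t$ pairs $(x_j,u_j)\in\R^d\times\R$ and any coordinate $a$, the vector $(1\{G^{(a)}(x_j)>u_j\})_{j\le t}$ takes at most $(2nt)^{Cn^2}$ values as $G$ ranges over $\cN_n$.

Let $n\le J$ and $\Gamma=J^{-4}\Z\cap[-J^4,J^4]$. Call $y,y'\in\R^d$ \emph{equivalent} if, in every coordinate, they exceed the same elements of $\Gamma$. Then either $|y-y'|\le\sqrt dJ^{-4}$ or $|y|,|y'|\ge J^4$. In both cases $|g(ky-z)-g(ky'-z)|\le CJ^{-3}$ for all $z\in Z_\ell$. Call $G,G'$ \emph{close} if $G(x)$ and $G'(x)$ are equivalent for all $x\in I$ outside a set of measure at most $J^{-4}$. For close networks $|v_z(G)-v_z(G')|\le CJ^{-2}$, so for large $\ell$ and every realization of $f$,
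\begin{equation}\label{eq:close}
 |v(G)-v(G')|\le a_\ell J^{-1}\sqrt J .
\end{equation}

Suppose that $H\ge3$ networks are pairwise not close, and draw $\lceil2J^4\log H\rceil$ independent uniform points of $I$. The probability that some pair has equivalent values at all these points is at most $\binom H2H^{-2}<1$. So some choice of the points separates all pairs. Applying the growth function bound to these points and all thresholds in $\Gamma$ gives $\log H\le Cn^2(\log J+\log\log H)$, whence $\log H\le C_1n^2\log J$. Consequently $\mathcal G_n$ has a non-random subset with at most $J^{C_1n^2}$ elements such that every element of $\mathcal G_n$ is close to one of them.

Put $c_2=\min\{1,c_1/(2C_1)\}$. For large $\ell$ and each $\tau\in\{\tau_0,1/J\}$, take the largest $n$ with
\begin{equation}\label{eq:range}
 n^2\log J\le c_2J\log(1/\tau).
\end{equation}
Then $n\le J$. By \eqref{eq:ball}, with probability at least $1-\tau_0^{c_1J/2}$ every element of the above subset satisfies $|v(G)|>2a_\ell\tau\sqrt J$. The exceptional probabilities are summable in $\ell$, and $\mathcal G_n$ increases with $n$. By the Borel--Cantelli lemma, \eqref{eq:close} and \eqref{eq:v}, almost surely we have
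\begin{equation}\label{eq:rigid}
 \Delta_{rk}(G\sharp\mu,\mu)\ge a_\ell\tau,\qquad G\in\mathcal G_n,
\end{equation}
for all sufficiently large $\ell$, both values of $\tau$, and all $n$ satisfying \eqref{eq:range}. Fix a realization for which this holds for each $\delta=1/2,1/3,\ldots$, and let $\mu_1=\mu$.

Step (iv). Fix one of these $\delta$. Given a large $n$, take the least $\ell$ satisfying \eqref{eq:range}. In the Mat\'ern case we use $\tau=\tau_0$, so that $J\le Cn^2\log n$. By \eqref{eq:rigid} and Lemma~\ref{lem:four}(a),
\[
 \gamma(G\sharp\mu,\mu)^2\ge C^{-1}\ell^{-4}J^{-2s/d}\ge C^{-1}n^{-2-4\nu/d}(\log n)^{-5-2\nu/d},\qquad G\in\mathcal G_n.
\]
In the Gaussian case we use $\tau=1/J$, so that $k\le Cn^{2/d}$. Since $a_\ell/J>e^{-rk}$ for large $\ell$, Lemma~\ref{lem:four}(b) gives
\[
 \gamma(G\sharp\mu,\mu)^2\ge(rk)^{-2C_0rk}\ge\exp(-Cn^{2/d}\log n),\qquad G\in\mathcal G_n.
\]
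In both cases $\underline\lambda_n\inf_{G\in\mathcal G_n}\gamma(G\sharp\mu,\mu)^2\to\infty$.

On the other hand, $-\id\in\cN_n$ for $n\ge2d$ and $T^-$ has zero penalty, so
\begin{equation}\label{eq:reflect}
 M(T^n)+P_{\lambda^n}(T^n)\le M(T^-)+\varepsilon_n .
\end{equation}
The kernels are invariant under reflection, so $\gamma(T_i^n\sharp\mu_1,\mu_i)=\gamma((-T_i^n)\sharp\mu,\mu)$ for $i\ge2$. Hence $-T_i^n\notin\mathcal G_n$ for large $n$. As $\delta$ is arbitrarily small, $T^n\to T^-$ in measure. Fatou's lemma gives $\liminf_nM(T^n)\ge M(T^-)$, and \eqref{eq:reflect} yields the other two limits.

Finally, let $c$ be given by \eqref{eq:quad}, and let $X,X'$ be independent with law $\mu_1$. Comparison with the plan $(X,-X',\ldots,-X')$ gives
\[
 M^*\le(N-1)\,\mathbb E|X+X'|^2<4(N-1)\,\mathbb E|X|^2=M(T^-).
\]
If $N=2$, every $T\in\mathcal T$ satisfies $M(T)\le2\mathbb E|X|^2+2\mathbb E|T_2(X)|^2=M(T^-)$.
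\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} I.~Babu\v{s}ka and M.~Suri. On locking and robustness in the finite element method. \emph{SIAM J. Numer. Anal.}, 29:1261--1293, 1992.

\bibitem{BHKMS} R.~Baptista, B.~Hosseini, N.~B. Kovachki, Y.~M. Marzouk, and A.~Sagiv. An approximation theory framework for measure-transport sampling algorithms. arXiv:2302.13965.

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1703.02930.

\bibitem{DDFHP} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.}, 55:127--172, 2022.

\bibitem{Dud} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6:899--929, 1978.

\bibitem{EK} S.~Eckstein and M.~Kupper. Computation of optimal transport and related hedging problems via penalization and neural networks. arXiv:1802.08539.

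\bibitem{GS} W.~Gangbo and A.~\'Swi\k{e}ch. Optimal maps for the multidimensional Monge--Kantorovich problem. \emph{Commun. Pure Appl. Math.}, 51:23--45, 1998.

\bibitem{GLBL} A.~Gonz\'alez-Sanz, L.~de~Lara, L.~B\'ethune, and J.-M. Loubes. GAN estimation of Lipschitz optimal transport maps. arXiv:2202.07965.

\bibitem{HZ} B.-X. Han and Z.-N. Zhu. Two-mode stability for multi-marginal optimal transport maps. arXiv:2606.23037.

\bibitem{HOL} S.~Hayakawa, H.~Oberhauser, and T.~Lyons. Positively weighted kernel quadrature via subsampling. arXiv:2107.09597.

\bibitem{Nak} Y.~Nakano. A kernel-based method for Schr\"odinger bridges. arXiv:2310.14522.

\bibitem{NS} Y.~Nakano and T.~Saito. A deep learning approach to multi-marginal optimal transport via Hilbert space embeddings of probability measures. arXiv:2507.09206.

\bibitem{NSU} S.~Neumayer, M.~Sch\"afer, and T.~Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

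\bibitem{Pra} A.~Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 43:1--13, 2007.

\bibitem{SN} T.~Saito and Y.~Nakano. Solving Monge problem by Hilbert space embeddings of probability measures. In \emph{Proceedings of ICORES 2025}, pages 294--300. Corrected version: arXiv:2412.03478.

\bibitem{Sch} K.~Schm\"udgen. \emph{The Moment Problem}. Springer, Cham, 2017.

\bibitem{SBSM} C.-J. Simon-Gabriel, A.~Barp, B.~Sch\"olkopf, and L.~Mackey. Metrizing weak convergence with maximum mean discrepancies. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{Sri} B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G. Lanckriet. Hilbert space embeddings and metrics on probability measures. \emph{J. Mach. Learn. Res.}, 11:1517--1561, 2010.

\bibitem{YLW} Y.~Yang, Z.~Li, and Y.~Wang. On the capacity of deep generative networks for approximating distributions. arXiv:2101.12353.

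\end{thebibliography}

\end{document}
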